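# CHFedMTL: The Cube-Root Resource Law of Hierarchical Federated Multi-Task Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In hierarchical federated multi-task learning (MTL), each base station (BS) trains a linear model with its terminals, and a cloud server couples the models. The operator must choose the number $M$ of server iterations and the number $K$ of BS iterations inside each of them. We determine, up to logarithmic factors, which pairs $(M,K)$ suffice. Let $\kappa$ be the condition number of the losses and $\rho$ that of the coupling. For unit-norm features and general smooth convex losses, existing methods use $MK\approx\sqrt\kappa$. We show that, when the models are regularized towards their mean, it is necessary and sufficient that $M\gtrsim\min\{\sqrt\rho,\kappa^{1/3}\}$ and $MK\gtrsim\kappa^{1/3}$, whatever the number $N$ of tasks. For a worst-case task-relationship matrix, $\kappa$ must be replaced by $\kappa\min\{N,\sqrt\rho,\sqrt\kappa\}$ in both conditions. Hence the two tiers can be optimal at the same time, but couplings with equal condition numbers can differ polynomially in cost. The upper bounds come from a cutting-plane method, CHFedMTL, in which a BS receives only summed losses and gradients. The lower bounds cover randomized black-box protocols with arbitrary messages and any dimension-independent amount of terminal work.

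**Index Terms**—Federated learning, multi-task learning, mobile edge computing, communication complexity, cutting-plane methods.

## I. Introduction

Cellular networks are expected to train many related models from data that stay on the terminals. Their architecture suggests a division of labor: the terminals of one cell serve one task, their BS maintains its model, and the cloud lets the tasks inform each other. Every exchange on either tier consumes time and energy. An operator therefore needs to know how often each tier has to communicate.

CoCoA [2] trains one linear model through local dual updates, and MOCHA [3] extends this approach to coupled tasks. Yi *et al.* [1] place the problem in the cloud-BS-terminal hierarchy and ask for the best schedule under a resource budget. However, their analysis concerns one algorithm with the coupling held fixed, so it does not reveal which budgets are attainable. For mean regularization, Hanzely *et al.* [4] obtain about $\sqrt{\min\{\rho,\kappa\}}$ server iterations and $\sqrt\kappa$ local gradients. These rates are optimal for arbitrary smooth objectives. Yet the hard instances of [4], [5] are not linear models with bounded features, whose Hessians have bounded trace.

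Such structure is known to help outside the hierarchical setting. Liu *et al.* [6] solve one ridge regression with about $\kappa^{1/3}$ gradients, and Karmarkar *et al.* [7] obtain the analogous rate for matrix games. Obozov and Gasnikov [8] combine acceleration with cutting planes for a single function. Dong *et al.* [9] run cutting planes on many summands, but they count total queries and coordinate after each one. Gradient sliding [10] saves coordination, but it retains the square-root local cost.

These ingredients do not simply combine. Using a cube-root solver for each of the $\sqrt\rho$ proximal steps in [4] costs $\sqrt\rho\,(\kappa/\rho)^{1/3}=\rho^{1/6}\kappa^{1/3}$ BS iterations. To avoid the extra factor, a BS must reuse its work across server iterations. Meanwhile, different BSs may be stragglers at different times, and each of them can hold up the others.

In this paper, we show that this loss is unavoidable for general couplings and can be removed for the mean regularizer. Our main contributions are as follows.

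1. We design a method that amortizes local cutting planes over server iterations, with a fixed $K$ and no assumption on which BSs fall behind (Theorem 1).
2. For the mean regularizer, we attain $M\approx\min\{\sqrt\rho,\kappa^{1/3}\}$ and $MK\approx\kappa^{1/3}$ simultaneously, with no dependence on $N$. We also give the corresponding bounds for every relationship matrix (Theorem 2).
3. We prove matching lower bounds in both settings (Theorem 3). They separate the two regularizers of [1] by a factor of up to $\kappa^{1/6}$.
4. For large datasets, we attain these bounds with a nearly linear number of terminal iterations. This determines the least budget for all prices at once (Corollary 1).

Section II states the model and the problem. Section III develops the hierarchical cutting-plane method. Section IV proves the main results. Section V compares the resulting costs, and Section VI concludes.

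## II. System Model and Problem Formulation

### A. System Model

There are $N\ge2$ BSs, each responsible for one task. The terminals under BS $b$ hold $n_b$ samples. Sample $i$ has a feature vector $x_b^i\in\mathbb R^d$ with $\|x_b^i\|\le1$ and a convex $(1/\gamma)$-smooth loss $\mathcal L_b^i$. With $W=[w_1\cdots w_N]$, the objective is

$$
\frac1N\sum_{b=1}^N\Big(\frac1{n_b}\sum_{i=1}^{n_b}\mathcal L_b^i(w_b^\top x_b^i)+\frac{\lambda_1}2\|w_b\|^2\Big)+\frac{\lambda_2}{2N}\operatorname{tr}(WQW^\top),
$$

where $0\preceq Q\preceq I$ is given. The *mean regularizer* [11] is $Q=I-\mathbf 1\mathbf 1^\top/N$. A general $Q$ represents the second regularizer of [1] with a fixed relationship matrix.

Put $\kappa=1/(\gamma\lambda_1)$, which we assume is at least 2. Also put $\rho=1+\lambda_2/\lambda_1$ and $R=I+(\rho-1)Q$. After division by $\lambda_1$, the objective becomes

$$
P(W)=\frac1N\sum_bf_b(w_b)+\frac12\|W\|_R^2,\qquad \|W\|_R^2\triangleq\frac1N\operatorname{tr}(WRW^\top). \tag{1}
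$$

Its minimizer is $W^*$ and its minimum is $P^*$.

For a matrix $A\succeq0$, we call a convex function $f$ *$A$-smooth* if $f(w+v)\le f(w)+\langle\nabla f(w),v\rangle+\frac12v^\top Av$ for all $w,v$. Then $f_b$ is $\Sigma_b$-smooth with

$$
\Sigma_b=\frac{\kappa}{n_b}\sum_ix_b^i(x_b^i)^\top,\qquad \operatorname{tr}\Sigma_b\le\kappa. \tag{2}
$$

Our bounds on $M$ and $K$ use only this trace bound, so linear terms may be added to $f_b$. The matrices $\Sigma_b$ are unknown and need not be related. We have

$$
\frac1N\sum_b\|w_b\|^2\le\|W\|_R^2\le\frac\rho N\sum_b\|w_b\|^2, \tag{3}
$$

so $P$ is 1-strongly convex and $(1+\kappa)$-smooth in $\|\cdot\|_R$. Finally, let $\chi\ge1$ be any number such that

$$
\|w_b\|^2\le\chi\|W\|_R^2\quad\text{for all }b\text{ and }W. \tag{4}
$$

The choice $\chi=N$ is always valid. For the mean regularizer, $\|W\|_R^2=\|\bar w\|^2+\frac\rho N\sum_b\|w_b-\bar w\|^2$, where $\bar w$ is the average model. The Cauchy–Schwarz inequality then gives $\chi=1+N/\rho$.

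**TABLE I: Notations**

| Notation | Description |
|---|---|
| $N$, $n_b$ | Number of BSs, and number of samples under BS $b$ |
| $\kappa$, $\rho$ | Condition numbers of the losses and of the coupling |
| $M$ | Number of server iterations |
| $K$ | Number of BS iterations in a server iteration |
| $E_b$ | Total number of terminal iterations under BS $b$ |

### B. Problem Formulation

A protocol knows $\kappa$, $\rho$ and $Q$, and it may be randomized. It has three kinds of iterations.

- In a *terminal iteration*, a terminal queries one of its samples at a point $w$. It obtains the value, the gradient or a proximal point of that sample's loss. This is its only access to the data. A dual coordinate ascent step is such a query.
- In a *BS iteration*, each BS sends a message to its terminals, which perform terminal iterations and reply.
- In a *server iteration*, the BSs perform $K$ BS iterations in parallel and then exchange messages with the server.

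Messages are arbitrary, and computation at the BSs and the server is not charged. Protocols are *dimension-free*: as a dataset is embedded isometrically into larger spaces, the number of queries and the norms of the queries and of the output stay bounded. This covers the usual primal and dual methods, including that of [1]. It also covers ours, which operates in the span of the features and commutes with isometries.

**Definition 1.** A schedule $(M,K)$ is *$\epsilon$-feasible* for a family of couplings if, for every $Q$ in the family, some protocol with this schedule guarantees $\mathbf E\|W-W^*\|_R^2\le\epsilon\|W^*\|_R^2$ on all datasets in all dimensions.

For each type of resource, the consumption is

$$
MC_{\rm cloud}+NMK\,C_{\rm BS}+C_{\rm dev}\sum_bE_b. \tag{5}
$$

The budget of [1] is the case $C_{\rm cloud}=0$, with terminal work spread evenly over the BS iterations. Our goal is to find all feasible schedules. The answer involves

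$$
T^\star=(\bar N\kappa)^{1/3},\qquad M^\star=\min\{\sqrt\rho,T^\star\},\qquad
\bar N=\begin{cases}1&\text{for the mean regularizer,}\\ \min\{N,\sqrt\rho,\sqrt\kappa\}&\text{for the family of all }Q.\end{cases} \tag{6}
$$

## III. Hierarchical Federated Cutting Planes

Each BS describes its uncertainty about $w_b^*$ by probability measures. An *$s$-measure* has density proportional to $\exp(-V(w)-\|w\|^2/(2s^2))$, where $V$ is convex and Lipschitz. We write $\bar\pi$ for the mean of $\pi$. The following facts are standard, and the first extends Grünbaum's inequality [12].

**Lemma 1.**

(a) If $\pi$ is log-concave and $m$ is convex and integrable, then $\pi(m\le\mathbf E_\pi m)\ge1/e$.

(b) If $\pi$ is an $s$-measure, then $\|\bar\pi'-\bar\pi\|^2\le2s^2\,\mathrm{KL}(\pi'\|\pi)$ for every $\pi'$.

*Proof.* See Appendix A. ∎

### A. The BS Iterations

A BS uses its iterations to find a better point, to discover curvature, or to show that better points have very small measure. The alternative between descending and cutting is familiar from geometric acceleration [8], [13]. Charging failed steps to a learned matrix is also the approach of [7].

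> **Procedure 1:** $\mathrm{Probe}(\psi,\beta,\pi,u_0,\delta,q,B)$
>
> The inputs are a convex function $\psi$, numbers $\beta\ge0$ and $\delta>0$, an $s$-measure $\pi$, a point $u_0$, and an integer $q\ge20$. The matrix $B$ starts as $LI$ and is kept between calls.
>
> Put $\phi=\psi+\frac\beta2\|\cdot-\bar\pi\|^2$, $u=u_0$ and $\mathcal C=\mathbb R^d$. Repeat until one type of step has occurred $q$ times.
>
> 1. Let $z$ be the mean of $\pi(\cdot\mid\mathcal C)$. Put $y=u+(z-u)/q$ and $p=\nabla\psi(y)$, and record
> $$\ell(w)=\psi(y)+\langle p,w-y\rangle-\tfrac q4\|p\|_{B^{-1}}^2.$$
> 2. If $\ell(z)>\phi(u_0)-3\delta$, make a **cut**: $\mathcal C\leftarrow\mathcal C\cap\{w:\langle p,w-z\rangle\le0\}$.
> 3. Otherwise put $g=\nabla\phi(y)$, $y^+=y-B^{-1}g$ and $v=\nabla\phi(y^+)-g$.
>    - If $\langle v,y^+-y\rangle\le\frac12\|g\|_{B^{-1}}^2$, make a **descent** step: $u\leftarrow y^+$.
>    - If not, make a **curvature** step: $B\leftarrow B+vv^\top/(2\|v\|_{B^{-1}}^2)$.
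>
> Return the type that occurred $q$ times, the point $u$, and the maximum $m$ of all recorded functions $\ell$.

A call records at most $3q$ functions and uses at most $6q$ evaluations of a value and a gradient.

**Lemma 2.** Suppose that, in all calls sharing $B$, we have $2\beta s^2q\le\delta$ and $2\beta q\le L$, and $\phi$ is $(\Gamma+\frac L{10}I)$-smooth for one fixed $\Gamma\succeq0$. Then the following hold.

(a) Always $\phi(u)\le\phi(u_0)$. If the type is descent, then $\phi(u)\le\phi(u_0)-\delta$.

(b) If the type is cut, then every log-concave $\pi'$ with $\mathbf E_{\pi'}m\le\phi(u_0)-3\delta$ satisfies $\mathrm{KL}(\pi'\|\pi)\ge q/8$.

(c) The total number $k$ of curvature steps satisfies $\log\det(B/L)\le k\le33\operatorname{tr}\Gamma/L$.

(d) Let $B$ be the matrix at the end of the call or at any later time. For every $w$,
$$\mathbf E_{\mathcal N(w,\,s^2LB^{-1})}\,m\le\psi(w)+2Ls^2\log(3q)/q.$$

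*Proof.* (a) By Lemma 1(a), each cut keeps at least a fraction $1/e$ of the mass, so $\pi(\mathcal C)\ge e^{-q}$. Lemma 1(b) gives $\beta\|z-\bar\pi\|^2\le2\beta s^2q\le\delta$.

Consider a step that is not a cut. Since $p=g-\beta(y-\bar\pi)$, $B\succeq LI$ and $2\beta q\le L$,

$$
\tfrac q4\|p\|_{B^{-1}}^2\le\tfrac q2\|g\|_{B^{-1}}^2+\tfrac\beta2\big(\|z-y\|^2+\|z-\bar\pi\|^2\big).
$$

Therefore the tangent of $\phi$ at $y$, evaluated at $z$, satisfies

$$
\begin{aligned}
\phi(y)+\langle g,z-y\rangle&=\ell(z)+\tfrac q4\|p\|_{B^{-1}}^2+\tfrac\beta2\big(\|z-\bar\pi\|^2-\|z-y\|^2\big)\\
&\le\phi(u_0)-2\delta+\tfrac q2\|g\|_{B^{-1}}^2 .
\end{aligned}
$$

The same tangent is at most $\phi(u)$ at $u$, and $y=(1-1/q)u+z/q$. In a descent step, convexity also gives $\phi(y^+)\le\phi(y)+\langle g+v,y^+-y\rangle\le\phi(y)-\frac12\|g\|_{B^{-1}}^2$. Together,

$$
\phi(y^+)\le(1-1/q)\,\phi(u)+(\phi(u_0)-2\delta)/q.
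$$

Iterating this inequality proves (a), because $2(1-1/e)\ge1$.

(b) Let $F=\{m\le\phi(u_0)-3\delta\}$. Every $w\in F$ satisfies $\langle p,w-z\rangle<0$ for every cut. If some cut has $p=0$, then $F$ is empty and, by Lemma 1(a), no such $\pi'$ exists. Otherwise each cut removes at least a fraction $1/e$ of the mass, so $\pi(F)\le(1-1/e)^q$. Lemma 1(a) gives $\pi'(F)\ge1/e$. By the data-processing inequality,

$$
\mathrm{KL}(\pi'\|\pi)\ge\pi'(F)\log\frac1{\pi(F)}-\log2\ge0.168q-0.7\ge q/8.
$$

(c) Put $A=\Gamma+\frac L{10}I$. In a curvature step, $\|y^+-y\|_B^2<2\langle v,y^+-y\rangle$, so Cauchy–Schwarz gives $\langle v,y^+-y\rangle<2\|v\|_{B^{-1}}^2$. Co-coercivity of $\nabla\phi$ gives $\|v\|_{A^{-1}}^2\le\langle v,y^+-y\rangle$.

Hence the update adds $\tilde v\tilde v^\top$ with $\|\tilde v\|_{A^{-1}}\le1$, and it multiplies $\det B$ by $3/2$. Since $B\preceq10A+\sum\tilde v\tilde v^\top$,

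$$
k\log\tfrac32=\log\det(B/L)\le\log\det(10A/L)+\frac k{10}\le\frac{10\operatorname{tr}\Gamma}L+\frac k{10}.
$$

Rearranging proves (c).

(d) Let $\xi\sim\mathcal N(0,s^2LB^{-1})$ and $\eta=q/(2Ls^2)$. As $B$ only increases, every recorded function obeys $\ell(w+\xi)-\psi(w)\le\langle p,\xi\rangle-\frac q4\|p\|_{B^{-1}}^2$. Thus $\mathbf E\exp(\eta(\ell(w+\xi)-\psi(w)))\le1$. Sum over the at most $3q$ functions and apply Jensen's inequality. ∎

We record a consequence for one model, which serves only as a building block. For quadratic functions, a bound of this form is due to [6].

**Lemma 3.** Let $F$ be 1-strongly convex and $(\Gamma+\alpha I)$-smooth, with $\alpha\ge1$ and $\operatorname{tr}\Gamma\le\tau$. Its optimality gap and the distance to its minimizer can be reduced by a factor $\eta\le1/2$ with $(\sqrt\alpha+\tau^{1/3})\operatorname{polylog}(2+\alpha+\tau)\log(1/\eta)$ evaluations.

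*Proof.* Let $G$ bound the gap at $u_0$. Call Probe with $\psi=F$, $\beta=0$, $\pi=\mathcal N(u_0,s^2I)$, and

$$
\delta=G/8,\qquad s^2=32G/q,\qquad L=q^2/(512\log3q).
$$

Take the least $q\ge20$ with $L\ge10\alpha$ and $33\tau/L\le q/16$. By Lemma 2(c), the type is not curvature.

Suppose that the gap exceeds $G/2$, and let $\pi'=\mathcal N(w^*,s^2LB^{-1})$, where $w^*$ minimizes $F$. Lemma 2(d) gives $\mathbf E_{\pi'}m\le F(w^*)+\delta\le F(u_0)-3\delta$. On the other hand, $\mathrm{KL}(\pi'\|\pi)\le G/s^2+\frac12\log\det(B/L)\le q/16$. By Lemma 2(b), the type is not cut either.

Thus four calls halve $G$. We start with $G=\frac12\|\nabla F(u_0)\|^2$, which lies between the gap and $\alpha+\tau$ times the gap, and repeat. ∎

### B. The Server Iteration

A local cut need not contain $w_b^*$, because the optimum may sacrifice one task for the others. The server knows only an inequality for the average over all tasks. That inequality might be met by small changes in many tasks or by large changes in a few.

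We therefore keep one measure per BS for each *level* $\nu\in\{1,2,4,\dots,2^{J-1}\}$, where $J$ is the least integer with $2^{J-1}\ge3N$. Level $\nu$ handles the case in which a fraction $1/\nu$ of the BSs matters. It tolerates $\nu$ times more error, and its progress receives weight $\nu$.

Fix $W^0$ and $s>0$, and put $s_\nu^2=\min\{\nu,\chi\}s^2$. A *configuration* $\Pi$ consists of a matrix $W$ and measures $\pi_{b,\nu}$ with $\bar\pi_{b,\nu}=w_b$ at every level. Given convex Lipschitz functions $V_{b,\nu}$, define

$$
\Phi_V(\Pi)=\frac{\|W-W^0\|_R^2}{2s^2}+\frac1N\sum_{b,\nu}\nu\Big[\mathbf E_{\pi_{b,\nu}}V_{b,\nu}+\mathrm{KL}\big(\pi_{b,\nu}\,\|\,\mathcal N(w_b,s_\nu^2I)\big)\Big].
$$

We consider only configurations for which these divergences are finite. The idea of one barrier per summand appears in [9], and our barriers are Gaussian versions of the entropic barrier [14].

**Lemma 4.**

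(a) $\Phi_V$ has a unique minimizer $\Pi$, and its $\pi_{b,\nu}$ is an $s_\nu$-measure. For every configuration $\Pi'$,

$$
\Phi_V(\Pi')-\Phi_V(\Pi)=\frac{\|W'-W\|_R^2}{2s^2}+\frac1N\sum_{b,\nu}\nu\Big[\mathrm{KL}(\pi'_{b,\nu}\|\pi_{b,\nu})-\frac{\|w_b'-w_b\|^2}{2s_\nu^2}\Big], \tag{7}
$$

and every bracket is nonnegative.

(b) Given convex Lipschitz functions $h_{b,\nu}$, put
$$\mathcal H(\Pi')=\frac1N\sum_b\max_\nu\mathbf E_{\pi'_{b,\nu}}h_{b,\nu}.$$
Let $\mathcal A$ be the cone of arrays $a_{b,\nu}\ge0$ for which $\sum_\nu a_{b,\nu}$ does not depend on $b$. Put $V^a_{b,\nu}=V_{b,\nu}+a_{b,\nu}h_{b,\nu}/\nu$. Then $\mathcal H(\Pi')\le0$ implies $\Phi_{V^a}(\Pi')\le\Phi_V(\Pi')$ for all $a\in\mathcal A$.

(c) If some configuration has $\mathcal H<0$, the concave function $a\mapsto\min\Phi_{V^a}$ attains its maximum on $\mathcal A$. At a maximizer $a$, the minimizing configuration $\Pi^a$ satisfies $\mathcal H(\Pi^a)\le0$ and $\Phi_{V^a}(\Pi^a)=\Phi_V(\Pi^a)$.

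*Proof.* See Appendix B. ∎

A *phase* starts from $W^0$ and a bound $G\ge P(W^0)-P^*$. Let $q\ge20$ be the least integer with $q^3\rho^{3/2}\ge\chi\kappa\log3q$, and set

$$
\theta=\frac1{\sqrt\rho},\qquad\beta=\sqrt\rho,\qquad s^2=\frac G{320J\beta q},\qquad L_\nu=\frac{\nu}{\min\{\nu,\chi\}}\cdot\frac{\beta q^2}{\log3q}. \tag{8}
$$

Let $W^c$ be the current solution, and let $Z$ be the matrix in the minimizer of $\Phi_V$. As in gradient sliding [10], we contract the objective towards $W^c$:

$$
D(W)=\frac{P(W^c+\theta(W-W^c))-P(W^c)}\theta+\frac G2\ \le\ P(W)-P(W^c)+\frac G2. \tag{9}
$$

The inequality follows from convexity. Put $Y=W^c+\theta(Z-W^c)$, let $c_b$ be column $b$ of $YR$, and let $c_0=(\frac12\|Y\|_R^2-P(W^c))/\theta+G/2$. The local functions are

$$
\psi_b(w)=\frac1\theta f_b\big(w_b^c+\theta(w-w_b^c)\big)+\langle c_b,w-z_b\rangle+c_0,\qquad\phi_b=\psi_b+\frac\beta2\|\cdot-z_b\|^2.
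$$

Evaluating either of them takes one BS iteration, in which the BS needs only the sum of its terminals' losses and gradients. Expanding the regularizer gives $D(W)=\frac1N\sum_b\psi_b(w_b)+\frac\theta2\|W-Z\|_R^2$. Hence, by (3),

$$
\frac1N\sum_b\psi_b(w_b)\le D(W)\le\frac1N\sum_b\phi_b(w_b), \tag{10}
$$

with equality at $W=Z$.

> **Algorithm 1:** One phase of CHFedMTL
>
> Initialize $W^c=W^0$, $V_{b,\nu}=0$ and $B_{b,\nu}=L_\nu I$.
>
> 1. Begin an *attempt*. The server computes the minimizer $(Z,(\pi_{b,\nu}))$ of $\Phi_V$, defines $\psi_b$ and $\phi_b$, and sets $U=Z$.
> 2. Put $\Delta=\frac1N\sum_b\phi_b(u_b)$. If $\Delta\le G/4$, **move**: set $W^c\leftarrow W^c+\theta(U-W^c)$ and go to step 1.
> 3. Put $\delta=\Delta/(40J)$. Each BS $b$ calls $\mathrm{Probe}(\psi_b,\beta,\pi_{b,\nu},u_b,\nu\delta,q,B_{b,\nu})$ at every level $\nu$. It uploads the results, including the models $m_{b,\nu}$.
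> 4. The server applies the first rule that fits.
>    - (i) At some level $\nu$, at least $N/\nu$ calls have type descent. For the least such $\nu$, replace these $u_b$ by the returned points. Go to step 2.
>    - (ii) At some level $\nu$, at least $N/\nu$ calls have type curvature. Go to step 2.
>    - (iii) Otherwise, **project**. Put $h_{b,\nu}=m_{b,\nu}-\nu\delta-\phi_b(u_b)+\Delta/2$. Replace $V$ by $V^a$, where $a$ is the least-norm maximizer in Lemma 4(c), and go to step 1. Stop if there is no maximizer.

## IV. Resource-Aware CHFedMTL Method

### A. Convergence Analysis

**Theorem 1.** For every coupling, Algorithm 1 reaches $P(W^c)-P^*\le G/2$ within $O(J^2\sqrt\rho\log\kappa)$ server iterations, each consisting of

$$
K=6Jq=O\Big(J+\frac{J(\chi\kappa\log(\chi\kappa))^{1/3}}{\sqrt\rho}\Big)
$$

BS iterations.

*Proof.* By (9) and (10), a move decreases $P(W^c)$ by at least $\theta G/4$. No other step changes $W^c$. It therefore suffices to bound the time during which $P(W^c)-P^*>G/2$, and we assume this inequality below. There are at most $2\sqrt\rho+1$ moves in this time. Moreover, (9) and (10) give

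$$
\frac1N\sum_b\psi_b(w_b^*)\le0. \tag{11}
$$

*Step 1: The local guarantees.* In step 3 we have $\delta\ge G/(160J)=2\beta s^2q$. By (8),

$$
2\beta s_\nu^2q\le\nu\delta,\qquad 10\beta\le2\beta q\le L_\nu,\qquad 2L_\nu s_\nu^2\log(3q)/q\le\nu\delta .
$$

Also, $\phi_b$ is $(\theta\Sigma_b+\beta I)$-smooth in every attempt. Thus Lemma 2 applies with $\Gamma=\theta\Sigma_b$. If $k_{b,\nu}$ counts the updates of $B_{b,\nu}$, then

$$
\nu\log\det(B_{b,\nu}/L_\nu)\le\nu k_{b,\nu}\le\frac{33\chi\kappa\log3q}{\rho q^2}\le33q\sqrt\rho. \tag{12}
$$

Each use of rule (ii) raises $\frac1N\sum_{b,\nu}\nu k_{b,\nu}$ by at least $q$. So that rule is used at most $33J\sqrt\rho$ times.

*Step 2: The potential is bounded.* At any time, let $\Pi^*$ be the configuration with matrix $W^*$ and measures $\mathcal N(w_b^*,s_\nu^2L_\nu B_{b,\nu}^{-1})$, formed from the current matrices. Lemma 2(d) applies to the present projection and to all earlier ones. For each of them, (11) gives

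$$
\mathcal H(\Pi^*)\le\frac1N\sum_b\big(\psi_b(w_b^*)-\phi_b(u_b)\big)+\frac\Delta2\le-\frac\Delta2<0.
$$

Thus the maximizer in rule (iii) exists. By Lemma 4(b), (12) and $\|W^*-W^0\|_R^2\le2G$,

$$
0\le\min\Phi_V\le\Phi_V(\Pi^*)\le\Phi_0(\Pi^*)\le\frac G{s^2}+\frac{33}2Jq\sqrt\rho\le340Jq\sqrt\rho. \tag{13}
$$

The first inequality holds because $\min\Phi_0=0$ and $a=0$ is allowed in every projection.

*Step 3: Each projection raises $\min\Phi_V$ by at least $q/8$.* Let $\Pi=(Z,\pi)$ and $\Pi'=(Z',\pi')$ be the minimizers before and after a projection. By Lemma 4(c), the increase equals $\Phi_V(\Pi')-\Phi_V(\Pi)$ for the old $V$, and $\mathcal H(\Pi')\le0$.

Put $d_b=\Delta/2-\max_\nu\mathbf E_{\pi'_{b,\nu}}h_{b,\nu}$. Then $\sum_bd_b\ge N\Delta/2=20JN\delta$, and

$$
\mathbf E_{\pi'_{b,\nu}}m_{b,\nu}\le\phi_b(u_b)+\nu\delta-d_b\quad\text{for all }b,\nu. \tag{14}
$$

Let $S_\nu=\{b:d_b\ge4\nu\delta\}$. We claim that $|S_\nu|\ge3N/\nu$ at some level. If not, the set at the top level is empty, and so

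$$
d_b\le4\delta+\sum_\nu4\nu\delta\,\mathbf 1[b\in S_\nu].
$$

Summing over $b$ gives $\sum_bd_b\le(4+12J)N\delta<20JN\delta$, a contradiction.

Fix such a level. Rules (i) and (ii) did not apply, so a subset $S\subseteq S_\nu$ with $|S|\ge N/\nu$ has type cut. By (14) and Lemma 2(b), $\mathrm{KL}(\pi'_{b,\nu}\|\pi_{b,\nu})\ge q/8$ for all $b\in S$.

Put $A=\|Z'-Z\|_R^2/(2s^2)$. By (3) and (4),

$$
\frac1{|S|}\sum_{b\in S}\|z_b'-z_b\|^2\le\min\{\nu,\chi\}\,\|Z'-Z\|_R^2=2s_\nu^2A.
$$

All brackets in (7) are nonnegative, and $\nu/N\ge1/|S|$. Hence the increase is at least

$$
A+\frac1{|S|}\sum_{b\in S}\Big[\mathrm{KL}(\pi'_{b,\nu}\|\pi_{b,\nu})-\frac{\|z'_b-z_b\|^2}{2s_\nu^2}\Big]\ge A+\frac q8-A=\frac q8.
$$

With (13), there are at most $2720J\sqrt\rho$ projections.

*Step 4: Counting.* An attempt ends with a move or a projection, so there are $O(J\sqrt\rho)$ attempts. By (7) and (13), $\|Z-W^*\|_R^2\le680s^2Jq\sqrt\rho\le3G$. Thus each attempt starts with

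$$
\Delta=D(Z)\le P(Z)-P^*\le\tfrac32(1+\kappa)G.
$$

Rule (i) lowers $\Delta$ by at least $\delta=\Delta/(40J)$, so it is used $O(J\log\kappa)$ times per attempt. Starting an attempt takes one server iteration. Step 3 of the algorithm takes one server iteration with at most $6Jq$ BS iterations. Adding these counts proves the theorem. ∎

*Remark.* No individual BS is required to solve its local problem within a server iteration. If unfinished BSs prevent the objective from falling, they form a large enough fraction at some level for their work to be charged to (12) or (13).

As in Lemma 3, an initial $G$ is obtained from the gradient of $P$. Consequently, $O(\log(\kappa/\eta))$ phases reduce $\|W-W^*\|_R$ by a factor $\eta$, from any starting point.

### B. The Description of CHFedMTL

For the mean regularizer, $\chi$ is constant when $N=O(\rho)$. We reach this situation by letting a random committee of BSs act for all of them. The next lemma combines the control variates of [15] with leave-one-out stability [16].

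**Lemma 5.** Let $\omega$ be a random index from a finite set, and let each $\varphi_\omega$ be convex and $L$-smooth. Let $u^*$ minimize $\mathbf E\varphi_\omega(u)+\frac\mu2\|u\|^2$, and put

$$
\mathcal D(u)^2=\mu\|u-u^*\|^2+\frac1L\mathbf E_\omega\|\nabla\varphi_\omega(u)-\nabla\varphi_\omega(u^*)\|^2.
$$

Suppose that vectors $y_\omega$ satisfy $\operatorname{Var}(\nabla\varphi_\omega(u^*)-y_\omega)\le L\sigma^2$. Draw $n\ge80L/\mu$ independent indices, and let $\hat u$ minimize

$$
\frac1n\sum_{i=1}^n\big[\varphi_{\omega_i}(u)-\langle y_{\omega_i}-\mathbf Ey_\omega,u\rangle\big]+\frac\mu2\|u\|^2. \tag{15}
$$

Then $\mathbf E\,\mathcal D(\hat u)^2\le\sigma^2/16$.

*Proof.* See Appendix C. ∎

From now on, $\tilde O$ and $\tilde\Theta$ hide powers of $\log\kappa$ only.

**Theorem 2.** There is a factor $\Lambda=\operatorname{polylog}\kappa$ such that, for both families in (6) and all $\epsilon\le1/2$, every schedule with

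$$
M\ge\Lambda M^\star\log(1/\epsilon)\qquad\text{and}\qquad MK\ge\Lambda T^\star\log(1/\epsilon)
$$

is $\epsilon$-feasible.

*Proof.* A schedule $(M_0,K_0)$ can be simulated by any $(M,K)$ with $M\ge2M_0$ and $MK\ge2M_0K_0$, since then $M\ge M_0\lceil K_0/K\rceil$. It therefore suffices to find one schedule of the stated order. CHFedMTL distinguishes three cases.

*1) Strong coupling, $\sqrt\rho\ge T^\star$.* The server applies Lemma 3 to $P$ in the inner product of $\|\cdot\|_R$, with $K=1$. In this inner product, the form $\frac1N\sum_bw_b^\top\Sigma_bw_b$ has norm at most $\kappa$ and trace at most $N\kappa$. So the cost is $\tilde O(\min\{\sqrt\kappa,(N\kappa)^{1/3}\})\log(1/\epsilon)$. For general couplings this minimum equals $T^\star$, because $\sqrt\rho\ge T^\star$ forces $\bar N=\min\{N,\sqrt\kappa\}$.

For the mean regularizer, the same form is at most $2\bar w^\top\bar\Sigma\bar w+\frac{2\kappa}\rho\|W\|_R^2$, where $\bar\Sigma=\frac1N\sum_b\Sigma_b$. Lemma 3 then applies with $\tau=2\kappa$ and $\alpha=1+2\kappa^{1/3}$, which gives the claim.

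*2) The mean regularizer with $\sqrt\rho<\kappa^{1/3}$.* If $\rho=1$, the tasks are independent and Lemma 3 suffices. Otherwise put $\mu=\rho/(\rho-1)\ge1$, so that

$$
\|W\|_R^2=\min_u\Big\{\mu\|u\|^2+\frac\rho N\sum_b\|w_b-u\|^2\Big\}. \tag{16}
$$

Let $\varphi_b(u)=\min_w\{f_b(w)+\frac\rho2\|w-u\|^2\}$. This function is $\rho$-smooth. The inner minimizer $w_b(u)=u-\nabla\varphi_b(u)/\rho$ is 1-Lipschitz in $u$.

Given $W^0$, we apply Lemma 5 with $\omega$ a uniform task, $L=\rho$, $y_b=-\rho w_b^0$, $\sigma=\|W^0-W^*\|_R$ and $n=\lceil80\rho\rceil$. By (16), $W(u^*)=W^*$ and $\|W(u)-W^*\|_R\le\mathcal D(u)$. The variance condition holds because $\rho^2\operatorname{Var}(w_b^0-w_b^*)\le\rho\sigma^2$. Thus $W(\hat u)$ is within $\sigma/4$ of $W^*$. Here and in the rest of this case, distances are root mean squares over the draw.

To compute $\hat u$, write the linear term of (15) as $\langle v,u\rangle$, expand each $\varphi_{\omega_i}$, and eliminate $u=(\rho\bar w-v)/(\rho+\mu)$. What remains is problem (1) with the mean regularizer, $n$ tasks, and losses $f_{\omega_i}+\langle v/\mu,\cdot\rangle$. For this problem $\chi\le82$ and $J=O(\log\kappa)$. A BS drawn several times does no extra work, because Algorithm 1 treats identical copies identically.

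Let $\eta=1/(24\rho)$. We solve this problem to relative distance $\eta$ by Theorem 1, starting from $(w^0_{\omega_i})_i$, and obtain an estimate $\tilde u$. The points $w^0_b$ are within $2\sigma$ of $w_b(\hat u)$, both on average over the committee and on average over all tasks. By (3), $\tilde u$ is therefore within $2\eta\sqrt\rho\,\sigma$ of $\hat u$.

Next, every BS computes $w_b(\tilde u)$ to relative distance $\eta$ by Lemma 3, starting from $w_b^0$. The result $\tilde w_b$ satisfies

$$
\|\tilde w_b-w_b(\hat u)\|\le2\|\tilde u-\hat u\|+\eta\|w_b^0-w_b(\hat u)\|.
$$

By (3), $\tilde W$ is within $6\eta\rho\sigma=\sigma/4$ of $W(\hat u)$, and hence within $\sigma/2$ of $W^*$.

The committee uses $\tilde O(\sqrt\rho)$ server iterations of length $\tilde O(\kappa^{1/3}/\sqrt\rho)$. The final $\tilde O(\kappa^{1/3})$ local evaluations fit into the same number again. We repeat the whole procedure $O(\log(1/\epsilon))$ times.

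*3) General couplings with $\sqrt\rho<T^\star$.* Here $\rho<\kappa$ and $\bar N=\min\{N,\sqrt\rho\}$. If $N\le\sqrt\rho$, Theorem 1 with $\chi=N$ gives the claim.

If $N>\sqrt\rho$, we use the accelerated proximal gradient method, as in [4], with the squared norm $\frac1N\sum_b\|w_b\|^2$. It takes gradient steps on the regularizer and proximal steps on the losses. By [17, Prop. 4], if each proximal objective is minimized within $\varepsilon'$, the gaps $G_j$ satisfy

$$
\sqrt{G_j}\le(1-\rho^{-1/2})^{j/2}\sqrt{2G_0}+3j\sqrt{\rho\varepsilon'}.
$$

Take $\varepsilon'$ to be a small constant times $G_0/\rho^2$. Then $O(\sqrt\rho)$ steps halve the gap, and all iterates stay within $O(\sqrt{G_0})$ of $W^*$. Each proximal problem, started at the current iterate, therefore has initial gap $O(\kappa G_0)$, so a relative accuracy $1/\mathrm{poly}(\kappa)$ suffices.

The proximal problem separates over the BSs. After division by $\rho$, Lemma 3 solves it with $K=\tilde O((\kappa/\rho)^{1/3})$. Finally, $\sqrt\rho\,(\kappa/\rho)^{1/3}=T^\star$. ∎

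### C. Optimality of the Schedule

**Theorem 3.** There is an absolute constant $c_1>0$ such that, for both families in (6) and $\epsilon_0=1/4000$, every $\epsilon_0$-feasible schedule satisfies

$$
M\ge c_1M^\star\qquad\text{and}\qquad MK\ge c_1T^\star.
$$

This holds with two terminals per BS and for any sample sizes $n_b\ge T^\star$.

*Proof.* We split a chain between the parties, as in [5], and hide it by a random rotation and a flat region of the loss, as in [18]. For general couplings, we add *guard tasks* that pass the chain from one BS to the next without moving the other models.

*Step 1: The instance.* Let $c>0$ be a small constant. We may assume $cT^\star\ge1$, since otherwise $M,K\ge1$ proves the claim. Put

$$
S=\max\{1,\lfloor cM^\star\rfloor\},\qquad r=\lfloor cT^\star/S\rfloor,\qquad T=Sr\in[cT^\star/2,\,cT^\star].
$$

Let $\mathbf e_1,\dots,\mathbf e_T$ be uniformly random orthonormal vectors, and let $\mathbf e_0=0$. Put $a_j=\sqrt r$ if $r$ divides $j$, and $a_j=1$ otherwise. *Link* $j\in\{1,\dots,T\}$ is the sample with feature

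$$
x_j=\tfrac12(\mathbf e_j/a_j-\mathbf e_{j-1}/a_{j-1}).
$$

Its label $y_j$ is $1/2$ for $j=1$ and $0$ otherwise. Every sample has the normalized loss $\frac\kappa2(|w^\top x-y|-\varsigma)_+^2$, with $\varsigma=c/T$.

The links form $S$ consecutive segments of length $r$. We call $j<T$ a *handoff* if $r$ divides $j$. The segments are placed as follows.

- *Mean regularizer.* Each of the first $\lfloor N/2\rfloor$ tasks receives all odd segments, and each other task receives all even segments. Put $k=T$ and $\varpi=1$.
- *General couplings.* We may assume $N\ge4$, since otherwise the previous instance suffices. Let $n=\lfloor N/2\rfloor$, and give the segments to tasks $1,\dots,n$ in cyclic order. Write $i^+$ for the cyclic successor of $i$. For a handoff $j$ from task $i$ to task $i^+$, task $n+i$ receives a *guard* sample with feature $\mathbf e_j$ and label $0$. Define $Q$ by
$$\operatorname{tr}(WQW^\top)=\frac15\sum_{i=1}^n\|w_{n+i}-w_i+w_{i^+}\|^2.$$
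The cyclic difference operator has norm at most 2, so $0\preceq Q\preceq I$. Put $k=r\lceil S/n\rceil$ and $\varpi=1/N$.

Each task has at most $k\le T^\star$ distinct samples. We replicate them and pad with zero samples, so that each has weight at least $1/(2k)$. Within a cell, odd and even links go to different terminals.

In both cases, $T^2k\le4c^2\kappa$. For general couplings this follows from $k\le2T/\min\{n,S\}$ and $\min\{n,S\}\ge c\bar N/2$, where we use $M^\star\ge\bar N$.

*Step 2: The solution uses the entire chain.* We first exhibit a point with zero loss. For the mean regularizer, take every $w_b=\sum_ja_j\mathbf e_j$. For general couplings, let $w_i$ be the sum of $a_j\mathbf e_j$ over the indices occurring in the links of task $i\le n$. Then put $w_{n+i}=w_i-w_{i^+}$, and set any remaining model to zero. Since $\sum_ja_j^2\le2T$, both points show that $P^*\le10\varpi T$.

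Let $v_j$ be the average of $w_b^*$ over the tasks holding link $j$. These tasks form a fraction at least $\varpi/3$ of all tasks. Below, $C$ denotes absolute constants independent of $c$. The bound on $P^*$ and Jensen's inequality give

$$
\sum_j\big(|\langle x_j,v_j\rangle-y_j|-\varsigma\big)_+^2\le\frac{CTk}\kappa .
$$

If there are handoffs, then $\rho\ge2$, and

$$
\sum_{j\text{ handoff}}\big(|\langle\mathbf e_j,v_j-v_{j+1}\rangle|-\varsigma\big)_+^2\le CT\Big(\frac1\rho+\frac k\kappa\Big).
$$

For the mean regularizer, this holds because the two group averages have squared distance at most $CT/\rho$. For general couplings, write $w_i-w_{i^+}=w_{n+i}-(w_{n+i}-w_i+w_{i^+})$. The guard losses control the first term, and the coupling controls the second.

Telescoping along the chain and applying Cauchy–Schwarz, we obtain for every $j$

$$
\begin{aligned}
\Big|\frac{\langle\mathbf e_j,v_j\rangle}{a_j}-1\Big|&\le2\sum_i|\langle x_i,v_i\rangle-y_i|+\frac1{\sqrt r}\sum_{i\text{ handoff}}|\langle\mathbf e_i,v_i-v_{i+1}\rangle|\\
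&\le C\Big(T\sqrt{k/\kappa}+\frac{S-1}{\sqrt\rho}+T\varsigma\Big)\le Cc .
\end{aligned}
$$

For small $c$, it follows that $\langle\mathbf e_j,v_j\rangle\ge1/2$ for all $j$.

*Step 3: The chain is discovered slowly.* Give every party a *depth*, initially zero. On receiving a message, a party takes the larger of its own depth and the sender's. Before making its queries in a BS iteration, a terminal of depth $j$ advances to depth $j+1$ if it holds link $j+1$.

No terminal holds consecutive links, so the maximum depth grows by at most one per BS iteration. No cell holds consecutive segments, so the maximum depth is at most $tr$ after $t$ server iterations. The final depth is thus at most $\min\{MK,Mr\}$.

Consider the modified run in which a terminal of depth $j$ sees its links and guards of index above $j$ as zero functions. In this run, the view of a party of depth $j$ depends only on the random seed and $\mathbf e_1,\dots,\mathbf e_j$. A query $w$ of that party with norm at most $b_0$ therefore satisfies $|\langle\mathbf e_i,w\rangle|>\varsigma$ with probability at most $b_0^2/(\varsigma^2(d-T))$, for each $i>j$. The same holds for each output column. As the protocol is dimension-free, none of these events occurs, with probability tending to one as $d\to\infty$.

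In that case the modified run is the true run. Indeed, a querying terminal of depth $j$ does not hold link $j+1$. All its suppressed samples involve only vectors $\mathbf e_i$ with $i>j$. At the query, they have zero value and gradient, and their proximal point is the query itself.

Now suppose that $\min\{MK,Mr\}\le T/2$. Then every output column has $|\langle\mathbf e_j,w_b\rangle|\le1/4$ for all $j>T/2$. By Step 2 and (3),

$$
\|W-W^*\|_R^2\ge\frac T2\cdot\frac\varpi3\cdot\frac1{16},\qquad\text{while}\qquad\|W^*\|_R^2\le2P^*\le20\varpi T.
$$

The ratio is at least $1/1920$, which contradicts feasibility for large $d$. Hence $MK>T/2$ and $M>S/2$. ∎

*Remark.* Let $\rho\le\kappa$ and $N\ge\sqrt\rho$. An analysis that uses only the smoothness and strong convexity of the coupling applies to every $Q$. By Theorem 3, it cannot improve on $MK\approx\rho^{1/6}\kappa^{1/3}$, whichever local solver it employs. The better rate for the mean regularizer therefore has to use its structure, as (4) and the committee do.

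*Remark.* A merely logarithmic value of $K$ is stated in [1, Theorem 1]. The last step of that proof bounds the required $K$ from below rather than from above. The contraction established in its earlier steps is consistent with Theorem 3.

**Corollary 1.** Theorem 2 can be achieved with $E_b=\tilde O(n_b+\kappa T^\star)\log(1/\epsilon)$ for every BS. Consequently, if all $n_b\ge\kappa T^\star$, the least budget (5) that guarantees accuracy $\epsilon_0$ is

$$
\tilde\Theta\Big(M^\star C_{\rm cloud}+NT^\star C_{\rm BS}+C_{\rm dev}\sum_bn_b\Big).
$$

One protocol attains it for all prices, and hence for all resource types simultaneously.

*Proof.* Apply Lemma 5 in the norm $\|\cdot\|_R$, with $\mu=1$ and $L=\kappa$. Let $\omega$ choose one uniform sample from each task, and let $\varphi_\omega(W)$ be the average of their normalized losses. Take $y_\omega=\nabla\varphi_\omega(W^0)$ and $\sigma=\mathcal D(W^0)$.

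Forming (15) needs one pass over the data. It is an instance of (1) with $\lceil80\kappa\rceil$ samples per task and added linear terms. Since $\mathcal D$ is $\sqrt{1+\kappa}$-Lipschitz, solving it from $W^0$ to relative distance $1/(5\sqrt{1+\kappa})$ halves $\mathcal D$ in root mean square. By Theorem 2, this takes $\tilde O(M^\star)$ server iterations, $\tilde O(T^\star)$ BS iterations and $\tilde O(\kappa T^\star)$ terminal iterations per BS. We repeat it $O(\log(\kappa/\epsilon))$ times.

For the lower bound, Theorem 3 supplies the first two terms. For the third, hide a single nonzero sample with a random label $\pm1$ and squared loss at a uniform position. If $\sum_bE_b\le\frac12\sum_bn_b$, it is missed with probability at least $1/2$. The output is then independent of the sign of $W^*$, so the expected relative error is at least $1/2$. ∎

## V. Comparison of Resource Costs

We report no simulations. Table II evaluates the proved bounds when $N\ge\sqrt\kappa$, ignoring logarithms.

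**TABLE II: Exponents of $\kappa$ in $(M,\,MK)$**

| $\rho$ | Mean regularizer, [4] | Mean regularizer, optimal | Worst-case $Q$, optimal |
|---|---|---|---|
| $1$ | $(0,\ 1/2)$ | $(0,\ 1/3)$ | $(0,\ 1/3)$ |
| $\kappa^{1/3}$ | $(1/6,\ 1/2)$ | $(1/6,\ 1/3)$ | $(1/6,\ 7/18)$ |
| $\kappa^{2/3}$ | $(1/3,\ 1/2)$ | $(1/3,\ 1/3)$ | $(1/3,\ 4/9)$ |
| $\ge\kappa$ | $(1/2,\ 1/2)$ | $(1/3,\ 1/3)$ | $(1/2,\ 1/2)$ |

Under the mean regularizer, a stronger coupling requires more server iterations but leaves the total number of BS iterations unchanged. Under a worst-case coupling, it raises that total until the benefit of linear models disappears. In both settings, $K\approx T^\star/M^\star$ makes the two counts optimal together.

These are asymptotic statements about iteration counts. The constants are large, and the BSs and the server are assumed to compute means of log-concave measures and to solve convex programs exactly. A BS uploads up to $K$ vectors per server iteration. The lower bounds do not cover protocols that read and transmit raw features.

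## VI. Conclusion

We have characterized the feasible schedules of hierarchical federated MTL with linear models, up to logarithmic factors. With the mean regularizer, any number of tasks can be trained in about $\kappa^{1/3}$ BS iterations while the server is contacted only about $\min\{\sqrt\rho,\kappa^{1/3}\}$ times. With a general relationship matrix, up to $\min\{N,\sqrt\rho,\sqrt\kappa\}$ tasks can be forced to take turns, and the number of BS iterations grows by the cube root of that quantity. The optimal terminal work for small datasets and a practical implementation of the server's projection remain open.

## Appendix A: Proof of Lemma 1

(a) The epigraph of $m$ is convex, and marginals of log-concave functions are log-concave [19]. Hence $F(t)=\pi(m\le t)$ is log-concave. The variable $F(m)$ stochastically dominates a uniform variable on $[0,1]$. By Jensen's inequality,
$$\log F(\mathbf Em)\ge\mathbf E\log F(m)\ge\int_0^1\log t\,dt=-1.$$

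(b) Every exponential tilt of $\pi$ is an $s$-measure, so its covariance is at most $s^2I$ by the Brascamp–Lieb inequality [19]. Thus $\log\mathbf E_\pi e^{\langle\zeta,w-\bar\pi\rangle}\le s^2\|\zeta\|^2/2$. The variational formula for the divergence gives $\langle\zeta,\bar\pi'-\bar\pi\rangle\le\mathrm{KL}(\pi'\|\pi)+s^2\|\zeta\|^2/2$. Take $\zeta=(\bar\pi'-\bar\pi)/s^2$. ∎

## Appendix B: Proof of Lemma 4

(a) Fix $(b,\nu)$, and put

$$
\Xi(\zeta)=\log\mathbf E_{\xi\sim\mathcal N(0,s_\nu^2I)}\exp\big(\langle\zeta,\xi\rangle-V_{b,\nu}(\xi)\big).
$$

Let $\pi_\zeta$ be the associated tilted probability measure. It is an $s_\nu$-measure with mean $\nabla\Xi(\zeta)$. Because the measure has full support, $\Xi$ is smooth, has a positive definite Hessian, and grows superlinearly. So $\nabla\Xi$ is a diffeomorphism of $\mathbb R^d$.

Put $\mathcal S_{b,\nu}(w)=\Xi^*(w)-\|w\|^2/(2s_\nu^2)$, where $\Xi^*$ is the convex conjugate. Let $w=\nabla\Xi(\zeta)$, and let $\pi'$ have mean $w'$. Expanding the log-densities gives

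$$
\begin{aligned}
&\mathbf E_{\pi'}V_{b,\nu}+\mathrm{KL}(\pi'\|\mathcal N(w',s_\nu^2I))\\
&\quad=\mathrm{KL}(\pi'\|\pi_\zeta)+\langle\zeta,w'\rangle-\Xi(\zeta)-\frac{\|w'\|^2}{2s_\nu^2}\\
&\quad=\mathcal S_{b,\nu}(w)+\langle\nabla\mathcal S_{b,\nu}(w),w'-w\rangle+\Big[\mathrm{KL}(\pi'\|\pi_\zeta)-\frac{\|w'-w\|^2}{2s_\nu^2}\Big].
\end{aligned}
$$

The bracket is nonnegative by Lemma 1(b). Hence $\mathcal S_{b,\nu}$ is convex, and $\pi_\zeta$ is the unique best measure with mean $w$. Minimizing $\Phi_V$ thus reduces to minimizing the smooth, strongly convex function

$$
\frac{\|W-W^0\|_R^2}{2s^2}+\frac1N\sum_{b,\nu}\nu\,\mathcal S_{b,\nu}(w_b). \tag{17}
$$

At its minimizer the linear terms cancel, which gives (7).

(b) Write $|a|$ for the common value of $\sum_\nu a_{b,\nu}$. Then

$$
\Phi_{V^a}(\Pi')=\Phi_V(\Pi')+\frac1N\sum_{b,\nu}a_{b,\nu}\mathbf E_{\pi'_{b,\nu}}h_{b,\nu}\le\Phi_V(\Pi')+|a|\,\mathcal H(\Pi'). \tag{18}
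$$

(c) The function $\mathcal G(a)=\min\Phi_{V^a}$ is concave, being a minimum of affine functions. With $V^a$ in place of $V$, the function (17) is jointly smooth in $(W,a)$ and uniformly strongly convex in $W$ on $\mathcal A$. By the implicit function theorem, $\mathcal G$ is differentiable there, with

$$
\frac{\partial\mathcal G}{\partial a_{b,\nu}}=\frac1N\mathbf E_{\pi^a_{b,\nu}}h_{b,\nu}.
$$

By (18) and the hypothesis, $\mathcal G(a)\to-\infty$ as $|a|\to\infty$, so a maximizer exists.

At a maximizer, the derivative in every direction of $\mathcal A$ is nonpositive. Take the direction that, for each $b$, puts weight one on a level maximizing $\mathbf E_{\pi^a_{b,\nu}}h_{b,\nu}$. This gives $\mathcal H(\Pi^a)\le0$. The derivative along $a$ itself vanishes, so the sum in (18) is zero at $\Pi^a$. ∎

## Appendix C: Proof of Lemma 5

Put $g_\omega(u)=\nabla\varphi_\omega(u)-\nabla\varphi_\omega(u^*)$, and let $\zeta_\omega$ be $\nabla\varphi_\omega(u^*)-y_\omega$ minus its mean. The optimality condition of (15) is

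$$
\mu(\hat u-u^*)+\frac1n\sum_i\big(g_{\omega_i}(\hat u)+\zeta_{\omega_i}\big)=0. \tag{19}
$$

Let $\bar\zeta=\frac1n\sum_i\zeta_{\omega_i}$. Taking the inner product with $\hat u-u^*$ and using co-coercivity gives

$$
\mu\|\hat u-u^*\|^2+\frac1{Ln}\sum_i\|g_{\omega_i}(\hat u)\|^2\le\|\bar\zeta\|\,\|\hat u-u^*\|\le\frac{\|\bar\zeta\|^2}\mu .
$$

Put $t=L/(\mu n)\le1/80$, and write $|\cdot|_2$ for the root mean square norm. By symmetry,
$$\mu|\hat u-u^*|_2^2\le t\sigma^2\qquad\text{and}\qquad|g_{\omega_1}(\hat u)|_2\le\sqrt{Lt}\,\sigma.$$

Let $u'$ solve (19) with the term $i=1$ deleted. Strong monotonicity gives $\|u'-\hat u\|\le\|g_{\omega_1}(\hat u)+\zeta_{\omega_1}\|/(\mu n)$. Hence $L|u'-\hat u|_2\le t(1+\sqrt t)\sqrt L\,\sigma$.

Since $u'$ is independent of $\omega_1$, a fresh index $\omega$ satisfies $|g_\omega(u')|_2=|g_{\omega_1}(u')|_2$. Therefore

$$
|g_\omega(\hat u)|_2\le|g_{\omega_1}(\hat u)|_2+2L|u'-\hat u|_2\le2\sqrt{Lt}\,\sigma.
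$$

It follows that $\mathbf E\,\mathcal D(\hat u)^2\le5t\sigma^2\le\sigma^2/16$. ∎
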